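# NEARLY LINEAR-COST FILTERING AND POSTERIOR SAMPLING IN FIXED-DIMENSIONAL BAYESIAN CHANGE-POINT MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract:** The exact recursions for a Bayesian change-point model evaluate order $n^2$ segment marginal likelihoods. We show that a nearly linear number suffices, with no assumption on how the data were generated. Let the changes have a Bernoulli($p$) prior, and let each log-likelihood be a polynomial of fixed degree in a $d$-dimensional parameter. Suppose that the coefficients, the effective parameter range, the posterior-to-prior density ratios of segments, $1/p$ and $1/\varepsilon$ are at most polynomial in $n$. Then a deterministic online filter with $O(\log^{d+1}n)$ mixture components stays within $O(\varepsilon)$ of the exact filter at all times. It also yields *exact* independent posterior draws of the change times, each at an expected cost of at most $2n$ marginal likelihoods. For a normal mean, order $\log^2n$ is optimal among mixtures of segment posteriors with our relative accuracy. For bounded data and a compact parameter box, we extend the method to the change-point ARX-GARCH(1,1) model, whose likelihood is a sum over $2^{n-1}$ paths. Its likelihood and posterior draws are obtained to accuracy $\varepsilon$ from a nearly linear number of fixed-dimensional integrals and draws.

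*Key words and phrases:* bounded complexity mixtures, change-point ARX-GARCH models, exact sampling, particle filters, path dependence.

## 1. Introduction and Background

Consider the stochastic regression model

$$y_t=\beta_t^Tx_t+\nu_t\sqrt{h_t}\,\epsilon_t,\qquad t=1,\dots,n, \tag{1.1}$$

in which $x_t$ contains exogenous variables and past observations, and $\theta_t=(\beta_t,\nu_t)$ is piecewise constant. A new segment starts at $t$ when $I_t=1$, where $I_1=1$ and $I_2,I_3,\dots$ are independent Bernoulli($p$) variables. Each segment draws its parameter independently from a prior $\Pi$. Dai and Tsang (2021) base their inference on change times and changed parameters on the posterior in this model, which they approximate by sequential Monte Carlo (SMC). We ask how much computation this posterior requires.

Suppose first that the conditional density of $y_t$ is a positive function $f_t(\theta_t)$ of the current parameter only. This holds in (1.1) when the $h_t$ are given, and in most other change-point models. Write

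$$L_{s,t}=\prod_{i=s}^tf_i,\qquad m_{s,t}=\int L_{s,t}\,d\Pi,\qquad g_{s,t}=L_{s,t}/m_{s,t},\qquad \lambda=\frac p{1-p},$$

with $L=m=1$ for an empty segment. Thus $g_{s,t}$ is the posterior density, relative to $\Pi$, of the segment $[s,t]$. Starting from $Z_0=1$ and $F_0=0$, define

$$Z_t=\lambda\sum_{s=1}^tZ_{s-1}m_{s,t}, \tag{1.2}$$

$$F_t=\lambda\sum_{s=1}^tZ_{s-1}L_{s,t}=(F_{t-1}+\lambda Z_{t-1})f_t. \tag{1.3}$$

The likelihood of the first $t$ observations is $(1-p)^{t-1}Z_t/\lambda$. The filtering density of $\theta_t$ is $F_t/Z_t$, a mixture of $t$ segment posteriors.

### 1.1 Exact recursions and bounded complexity mixtures

Recursions of this kind were developed by Yao (1984), Barry and Hartigan (1992), Fearnhead (2006), and Adams and MacKay (2007). They use order $n^2$ marginal likelihoods. Discretizing a $d$-dimensional parameter at resolution $n^{-1/2}$ instead costs about $n^{1+d/2}$.

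The bounded complexity mixture (BCMIX) of Lai, Liu and Xing (2005) and Lai and Xing (2011) deletes light components. It has asymptotically efficient Bayes risk as $p\to0$. Yang, Fearnhead and Grose (2026) merge components in linear models. The low-complexity mixtures of Shamir and Merhav (1999) and György, Linder and Lugosi (2012) have bounds on prediction regret, which do not control the posterior itself.

### 1.2 Particle filters and path dependence

Chen and Lai (2007) and Fearnhead and Liu (2007) thin the mixture at random, and Chan and Lai (2013) give a theory as the number of particles grows. When $h_t$ follows a GARCH recursion, it depends on all earlier regimes and (1.2) fails. Lai and Xing (2013) substitute estimates of $h_t$, while Bauwens, Dufays and Rombouts (2014) and Dai and Tsang (2021) use particles. To our knowledge, no algorithm of nearly linear cost has been proved to recover the posterior for every bounded data sequence, even for a normal mean.

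### 1.3 Outline and sources of the method

Our construction rests on a dichotomy. If a stretch of data contains strong evidence of a change, all components born before it are negligible. If it does not, the log posteriors of its components are almost ordered pointwise, and this forces their mixture to be compressible.

Several ingredients are borrowed. Pruning by the gain from a split appears in penalized segmentation (Killick, Fearnhead and Eckley (2012)). Reduction by moment matching is used by Ghosal and van der Vaart (2001) and Litterer and Lyons (2012). Our determinant argument adapts that of Awerbuch and Kleinberg (2008). Obtaining exact draws from approximate normalizing constants goes back to Jerrum, Valiant and Vazirani (1986).

Section 2 gives the algorithms and their guarantees. Section 3 gives lower bounds and concluding remarks. All proofs are in the Supplementary Material.

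## 2. Mixtures of Polylogarithmic Size

### 2.1 Assumptions and a reduction lemma

The data are arbitrary and fixed. Let $n\ge2$, $0<p\le1/2$, $0<\varepsilon\le1$ and $\delta=\varepsilon/(12n)$. The norm of a polynomial is the sum of its absolute coefficients. We assume the following, after rescaling the parameter if necessary.

**(A1)** The parameter space is a subset of $\mathbb R^d$, on which each $\log f_t$ is a polynomial of degree at most $q$ and norm at most $M$, where $q,M\ge1$.

**(A2)** There are $R\ge0$ and a subset $\Theta\subset[-1,1]^d$ of the parameter space such that, for all $s\le t$,
$$\sup_\Theta g_{s,t}\le e^R,\qquad \int_\Theta g_{s,t}\,d\Pi\ge1-\delta .$$

The prior may be singular, so a function such as the logarithm of a variance can serve as an extra coordinate. Neither conjugacy nor log-concavity is required.

We count real arithmetic operations, including exponentials and logarithms, and evaluations of $m_{s,t}$ from the coefficients of $\log L_{s,t}$. These evaluations are in closed form for conjugate priors.

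**Lemma 1.** *Let $\Theta\subset[-1,1]^d$, $\Lambda\ge1$ and $W\ge2$. Let $\phi_1,\dots,\phi_k$ be polynomials of degree at most $q$ and norm at most $W$ such that, on $\Theta$,*
$$\phi_j\ge-\Lambda\ \text{ for all } j,\qquad \phi_j\ge\phi_i-\Lambda\ \text{ for } i<j. \tag{2.1}$$
*Put*
$$D=\binom{q+d}{d},\qquad r=\lceil24D\Lambda\rceil,\qquad N_0=\lfloor1+D\log_2W\rfloor\{1+(qr)^d\}. \tag{2.2}$$
*Given masses $\mu_j\ge0$, one can compute masses $\mu_j'\ge0$, at most $N_0$ of them positive, such that*
$$\sup_\Theta\Big|\sum_j(\mu_j-\mu_j')e^{-\phi_j}\Big|\le2e^{-\Lambda}\sum_j\mu_j .$$
*For $k\le2N_0$ this takes $O(N_0^4)$ operations.*

### 2.2 The filter

Set
$$A=3R+\log\frac4{\delta\lambda^4},\qquad \Lambda=R+A,\qquad W=2nM+R+1,$$
and define $N_0$ by (2.2). Algorithm 1 keeps two lists of candidate change times, called *active* and *frozen*. For each candidate $s$, it stores a weight $w_s$ and the coefficients of $\log L_{s,t}$.

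> **Algorithm 1** Filtering with two lists
>
> INPUT: $n,p,\varepsilon,M,R$, and then $f_1,f_2,\dots$ one at a time.
>
> Start with $\tilde Z_0=1$ and empty lists. For $t=1,\dots,n$:
>
> Step 1: Add $t$ to the active list, with $w_t=\lambda\tilde Z_{t-1}$.
>
> Step 2: Set $\tilde F_t=\sum_sw_sL_{s,t}$ and $\tilde Z_t=\sum_sw_sm_{s,t}$, summing over both lists.
>
> Step 3: If the active list has $2N_0$ members, do one of the following.
>
> 3.1 If $m_{s,u-1}m_{u,t}>e^Am_{s,t}$ for some active $s<u$, discard the frozen list, freeze the active list, and open an empty active list.
>
> 3.2 Otherwise, order the active candidates from youngest to oldest. Apply Lemma 1 to the polynomials $-\log g_{s,t}$ with masses $\mu_s=w_sm_{s,t}$. Reset $w_s=\mu_s'/m_{s,t}$ and remove candidates of zero weight.
>
> OUTPUT: $\tilde F_t$ and $\tilde Z_t$ from Step 2.

**Theorem 1.** *Under (A1) and (A2), Algorithm 1 holds at most*
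$$N=4N_0\le C_{d,q}\,\log(nM+R)\,\Big\{R+\log\frac n{p\varepsilon}\Big\}^d$$
*components. It uses $O(nN)$ marginal likelihoods and $O(nN^3)$ operations. For every $1\le t\le n$,*
$$\big|\log(\tilde Z_t/Z_t)\big|\le\varepsilon/2,\qquad \sup_\Theta\big|\log(\tilde F_t/F_t)\big|\le\varepsilon/2. \tag{2.3}$$
*In particular, $\tilde F_t/\tilde Z_t$ is within $2\varepsilon$ of the exact filter in total variation.*

There is no condition on the number, spacing or size of changes in the data. Because the error in (2.3) is relative, it also protects parameter values that are improbable now but become important later.

### 2.3 Change times and changed parameters

Let $Z_t'$ and $F_t'$ be the quantities (1.2) and (1.3) for the reversed sequence $f_n,\dots,f_t$. Summing over segmentations gives
$$P(I_t=1\mid y_1,\dots,y_n)=\frac{Z_{t-1}Z_t'}{Z_n},\qquad \frac{P(\theta_t\in d\theta\mid y_1,\dots,y_n)}{\Pi(d\theta)}\propto\frac{F_tF_t'}{f_t}. \tag{2.4}$$
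Two runs of Algorithm 1 therefore approximate these marginal posteriors. For joint draws of the change times, the approximation error can be removed entirely.

> **Algorithm 2** Exact draws of the change times
>
> INPUT: $\hat Z_t=e^{\varepsilon t}\tilde Z_t$ for $0\le t\le n$, and the partial sums of the $\log f_t$.
>
> Step 1: Set $t=n$.
>
> Step 2: Draw a uniform variable on $(0,1)$. Add up $\lambda\hat Z_{s-1}m_{s,t}/\hat Z_t$ for $s=t,t-1,\dots,1$, stopping when the sum exceeds that variable. If it never does, erase all recorded segments and return to Step 1.
>
> Step 3: Record $[s,t]$ and set $t=s-1$. Return to Step 2 if $t>0$.
>
> OUTPUT: The recorded segments.

**Theorem 2.** *Assume (A1) and (A2).*

*(i) Substitute the outputs of Algorithm 1 into (2.4). Every change probability, and every normalized smoothing density on $\Theta$, is then correct within a factor $e^{\pm3\varepsilon}$. Each approximate smoothing density is a mixture of at most $N^2$ segment posteriors.*

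*(ii) If $\varepsilon\le1/(4n)$, repeated runs of Algorithm 2 give independent draws from the exact posterior of $(I_1,\dots,I_n)$. Each run uses at most $2n$ marginal likelihoods in expectation.*

Given the segments, the changed parameters are independent with densities $g_{s,t}$. Credible sets for any function of the parameter path can thus be based on exact draws.

### 2.4 Examples

**Corollary 1.** *Fix $c>0$ and the dimension, and let $p,\varepsilon\ge n^{-c}$. Theorems 1 and 2 apply in the following cases.*

*(a) Let (A1) hold with fixed $q$ and $M\le n^c$. Suppose that $\Pi$ is supported on $\Theta\subset[-1,1]^d$, and gives each ball of radius $\rho\le1$ centered in $\Theta$ mass at least a constant times $\rho^d$. Then $N=O(\log^{d+1}n)$.*

*(b) For $y_t\sim N(\theta_t,1)$ and $\Pi=N(0,1)$, every sequence with $|y_t|\le c\sqrt{\log n}$ has $N=O(\log^2n)$.*

*(c) Take (1.1) with $k$ regressors, normal errors, given $h_t$ and a fixed normal-inverse gamma prior. After division by $\sqrt{h_t}$, let the data be bounded by $n^c$. Suppose each segment longer than $c\log n$ has a maximum likelihood fit with $(1+|\hat\beta|^2)/\hat\nu^2\le c\log^2n$. Then $N=O(\log^{2k+5}n)$.*

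*(d) Let $\Pi$ be supported on $[-1,1]^d$, with density bounded below. Suppose the $\log f_t$ are holomorphic and bounded by $n^c$ on a fixed complex neighborhood of this box. After polynomial approximation of the $\log f_t$, the theorems apply with $N=O(\log^{d^2+3d+1}n)$. Relative to the original model, all errors, including the total variation error of the draws, are $O(\varepsilon)$.*

For bounded data, part (d) includes logistic regression and regression with Student $t$ errors on a compact parameter box.

### 2.5 Change-point ARX-GARCH models

Now let the volatility in (1.1) follow the recursion used by Lai and Xing (2013) and Dai and Tsang (2021):
$$h_1=1,\qquad h_{t+1}=v_t(\theta_t)+bh_t,\qquad v_t(\theta)=1-a-b+a(y_t-\beta^Tx_t)^2/\nu^2. \tag{2.5}$$
The likelihood no longer factors over segments. However, the likelihood of the *future* is an analytic function of the current volatility. We approximate its logarithm by a polynomial and run Algorithm 1 backward in time; see S4.

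**Theorem 3.** *In (1.1) and (2.5), fix $a,b\ge0$ with $a+b<1$, and let the $\epsilon_t$ be independent standard normal or standardized Student $t$ variables. Let $\Pi$ be supported on a fixed compact box with $\nu>0$, with density bounded below. Suppose that $|x_t|$ and $|y_t|$ are bounded by a fixed constant, and that $p,\varepsilon\ge n^{-c}$.*

*Then the likelihood can be computed deterministically within a factor $e^{\pm\varepsilon}$. Moreover, the whole path $(I_t,\theta_t)_{t\le n}$ can be drawn from a law within $\varepsilon$ of the posterior in total variation. Each task uses $n(\log n)^{O(1)}$ operations and integrals over the box, and the second uses at most $n$ draws from densities on the box. Each integrand or density, relative to $\Pi$, takes $(\log n)^{O(1)}$ operations to evaluate.*

## 3. Lower Bounds and Discussion

### 3.1 How many components are needed

We compare Algorithm 1 with two existing approaches. A *deletion filter* follows (1.3), but may delete components other than the heaviest and renormalize; BCMIX is an example. In the *bootstrap SMC filter*, each particle draws $I_t$ given its own earlier change times and $y_1,\dots,y_t$, and the particles are then resampled. This is the scheme of Algorithm 2 in Dai and Tsang (2021).

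**Theorem 4.** *Consider the normal mean model of Corollary 1(b).*

*(i) Let $p=n^{-\alpha}$ and $\varepsilon=n^{-\gamma}$, with $\alpha\ge1$ and $\gamma>0$, and let every $y_t=0$. For large $n$, any mixture of the $g_{s,n}$ that is within a factor $e^{\pm\varepsilon}$ of $F_n/Z_n$ on $\{|\theta|\le1\}$ has at least $\lfloor\gamma\log^2n/(4\pi^2)\rfloor$ components.*

*(ii) Let $\lambda=n^{-3}$, with $n$ even. There are data with $|y_t|\le1$ on which the total variation error at time $n$ tends to one for every deletion filter with $o(n/\log^2n)$ components. It also tends to one in probability for the bootstrap SMC filter with $o(n^2)$ particles.*

In both settings, Algorithm 1 needs only $O(\log^2n)$ components. Part (ii) shows why the retained components must be reweighted: many individually negligible candidates can together carry almost all the posterior mass.

### 3.2 Concluding remarks

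Under the conditions of Corollary 1 and Theorem 3, neither the quadratic cost of (1.2) nor the exponential number of GARCH paths is intrinsic to posterior computation. The likelihood approximations also give a deterministic objective for empirical Bayes estimation of the hyperparameters.

Our results concern the posterior, not the frequentist coverage of its credible sets. The constants in (2.2) are large, and we have not studied floating-point behavior or run simulations. We do not know whether the exponent $d+1$ is optimal for $d>1$, or whether Theorem 3 extends to polynomially large observations.

## Supplementary Material

### S1. Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* We first divide the indices into consecutive groups. Maintain a basis $b_1,\dots,b_D$ of the polynomials of degree at most $q$, initially the monomials. For $j=1,\dots,k$, expand $\phi_j=\sum_lc_lb_l$. If some $|c_l|>2$, replace one such $b_l$ by $\phi_j$ and start a new group at $j$. The first group starts at $j=1$ in any case.

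The absolute determinant of the basis starts at one and more than doubles at each replacement. By Hadamard's inequality, it never exceeds $W^D$. Hence there are at most $1+D\log_2W$ groups.

Let $P(x)=\sum_{l<r}(-x)^l/l!$. Within each group, choose $\mu'\ge0$ so that
$$\sum\mu_j'=\sum\mu_j,\qquad \sum\mu_j'P(\phi_j)=\sum\mu_jP(\phi_j), \tag{S.1}$$
where the second equation is an identity of polynomials in $\theta$. These are at most $k_0=1+(qr)^d$ linear equations.

Start from $\mu'=\mu$. While more than $k_0$ masses are positive, find a nonzero solution of the homogeneous equations supported on $k_0+1$ of them. Its entries sum to zero, so we can move along it until a mass first vanishes. At termination, at most $N_0$ masses are positive over all groups.

Fix a group with first index $i$, and a point $\theta\in\Theta$.

* If $\phi_i(\theta)>2\Lambda$, then (2.1) gives $\phi_j(\theta)>\Lambda$ throughout the group. By the first equation of (S.1), the error is at most $e^{-\Lambda}$ times the group's mass.
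* If $\phi_i(\theta)\le2\Lambda$, consider the basis in force after index $i$ was processed. Its elements are monomials or polynomials $\phi_l$ with $l\le i$, so (2.1) bounds them at $\theta$ by $3\Lambda$ in absolute value. Every member of the group has coefficients of modulus at most 2 in this basis. Thus $x=\phi_j(\theta)$ satisfies $x\ge-\Lambda$ and $|x|\le6D\Lambda\le r/4$, whence
$$|e^{-x}-P(x)|\le e^\Lambda|x|^r/r!\le e^\Lambda(e/4)^r\le e^{-\Lambda}.$$
By (S.1), the error is at most $2e^{-\Lambda}$ times the group's mass.

Summing over groups proves the bound. Each basis expansion, each computation of $P(\phi_j)$ and each elimination takes $O(N_0^3)$ operations, and there are at most $k$ of each. ∎

*Proof of Theorem 1.* Let $\bar F_t=\sum_sw_sL_{s,t}$ after Step 3, with $\bar F_0=0$. We prove by induction that
$$\sup_\Theta\Big|\log\frac{\bar F_t+\lambda\tilde Z_t}{F_t+\lambda Z_t}\Big|\le6t\delta. \tag{S.2}$$
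This is trivial at $t=0$. Assume it up to $t-1$.

Since $\tilde F_t=(\bar F_{t-1}+\lambda\tilde Z_{t-1})f_t$, we have $|\log(\tilde F_t/F_t)|\le6(t-1)\delta$ on $\Theta$. Both functions are nonnegative combinations of the $L_{s,t}$. By (A2), each has at least a fraction $1-\delta$ of its integral on $\Theta$. Therefore
$$|\log(\tilde Z_t/Z_t)|\le6(t-1)\delta+2\delta. \tag{S.3}$$
As $6n\delta=\varepsilon/2$, this gives (2.3) at time $t$, and $1/2\le\tilde Z_t/Z_t\le2$. We next show that
$$\sup_\Theta|\bar F_t-\tilde F_t|\le\delta\lambda Z_t. \tag{S.4}$$

*Step 3.1.* Suppose the discarded list was frozen at time $v$. Then $v<s<u\le t$, and its weights have not changed since $v$. Its contribution at time $v$ was at most $\tilde F_v\le2e^RZ_v$ on $\Theta$. Since then it has been multiplied by
$$L_{v+1,s-1}L_{s,t}\le e^{2R}m_{v+1,s-1}m_{s,t}\le e^{2R-A}m_{v+1,s-1}m_{s,u-1}m_{u,t}.$$
Repeated use of (1.2), with $\lambda\le1$, gives
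$$Z_t\ge\lambda^3Z_v\,m_{v+1,s-1}m_{s,u-1}m_{u,t}.$$
The discarded contribution is therefore at most $2e^{3R-A}\lambda^{-3}Z_t\le\delta\lambda Z_t$.

*Step 3.2.* For active $s<u$, on $\Theta$,
$$g_{s,t}=\frac{m_{s,u-1}m_{u,t}}{m_{s,t}}\,g_{s,u-1}\,g_{u,t}\le e^{A+R}g_{u,t}.$$
Together with $g_{s,t}\le e^R$, this is (2.1). By (A1) and (A2), $e^{-R-nM}\le m_{s,t}\le2e^{nM}$, so $-\log g_{s,t}$ has norm at most $W$. Lemma 1 bounds the change by $2e^{-\Lambda}\tilde Z_t\le\delta\lambda Z_t$.

This proves (S.4). Step 3 thus multiplies $\tilde F_t+\lambda\tilde Z_t$ by a factor in $[1-2\delta,1+2\delta]\subset[e^{-4\delta},e^{4\delta}]$ on $\Theta$. Combining this with (S.3) gives (S.2).

The total variation error is at most $1-e^{-\varepsilon}(1-\delta)\le2\varepsilon$. Each list has at most $2N_0$ members. Step 3 acts at most once in $N_0$ observations, and uses $O(N_0^2)$ marginal likelihoods and $O(N_0^4)$ operations. The cost bounds follow. ∎

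### S2. Proof of Theorem 2

(i) Assumptions (A1) and (A2) are invariant under time reversal, so (2.3) holds for both runs. This gives the bound for the change probabilities.

The function $\tilde F_t\tilde F_t'/f_t$ is a nonnegative combination of at most $N^2$ functions $L_{s,u}$. It is within a factor $e^{\pm\varepsilon}$ of $F_tF_t'/f_t$ on $\Theta$. By (A2), their integrals agree within $e^{\pm(\varepsilon+2\delta)}$.

(ii) By (1.2) and (2.3),
$$\lambda\sum_{s\le t}\hat Z_{s-1}m_{s,t}\le e^{\varepsilon(t-1)+\varepsilon/2}Z_t\le\hat Z_t .$$
Hence Step 2 selects $s$ with probability exactly $\lambda\hat Z_{s-1}m_{s,t}/\hat Z_t$. These ratios telescope. One attempt therefore produces a given segmentation into $k$ segments $[s_j,t_j]$ with probability $\lambda^k\prod_jm_{s_j,t_j}/\hat Z_n$. This is proportional to its posterior probability.

An attempt succeeds with probability $Z_n/\hat Z_n\ge e^{-\varepsilon(n+1/2)}>1/2$. It examines each index $s$ at most once. ∎

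### S3. Proof of Corollary 1

(a) Each $\log L_{s,t}$ is $nqM$-Lipschitz on the box in the maximum norm. Integrating over the ball of radius $1/(nqM)$ about $\theta\in\Theta$ gives $m_{s,t}\ge C^{-1}(nqM)^{-d}L_{s,t}(\theta)$. Thus $R=O(\log n)$.

(b) Dropping a constant factor, take $f_t(\theta)=e^{-(y_t-\theta)^2/2}$. A segment with length $\ell$, mean $\bar y$ and residual sum of squares $Q$ has
$$m=(1+\ell)^{-1/2}\exp\Big\{-\frac Q2-\frac{\ell\bar y^2}{2(1+\ell)}\Big\}. \tag{S.5}$$
Its maximum likelihood is $e^{-Q/2}$, so $R=O(\log n)$. Its posterior is normal, with variance at most one and mean bounded by $|\bar y|$. We can therefore take $\Theta=\{|\theta|\le C\sqrt{\log n}\}$ and rescale.

(c) Put $\tau=\nu^{-2}$ and use the coordinates $(\beta,\tau,\log\tau)$, so that $d=k+2$ and $q=3$. In each segment, $\tau$ has a gamma posterior with shape between $1/2$ and $O(n)$, and rate between a positive constant and $n^{O(1)}$. Given $\tau$, the vector $\beta$ is normal with mean of size at most $n^{O(1)}$ and covariance $O(1/\tau)$. For large $C$, the set $\{|\beta|\le n^C,\ n^{-C}\le\tau\le n^C\}$ thus has posterior mass at least $1-\delta$. Take it as $\Theta$; rescaling gives $M=n^{O(1)}$.

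For a segment of length $\ell\le c\log n$, we have $L\le n^{O(\ell)}$ on $\Theta$, and the conjugate formula gives $m\ge n^{-O(\ell)}$. For a longer segment, $|\hat\beta|$, $\hat\tau$ and $1/\hat\tau$ are at most $n^{O(1)}$. On a ball of radius $n^{-O(1)}$ about $(\hat\beta,\hat\tau)$, the log-likelihood is within one of its maximum, and the prior density is at least $e^{-O(\log^2n)}$. Hence $R=O(\log^2n)$.

(d) We use a standard fact about Chebyshev interpolation (Trefethen (2013, Chapter 8), applied in each coordinate). For a function holomorphic and bounded by $B$ on a fixed neighborhood of the box, the interpolant of degree $j$ in each variable has error at most $CBe^{-j/C}$ and norm at most $CBe^{Cj}$.

We can thus approximate each $\log f_t$ within $\varepsilon/n$, with $q=O(\log n)$ and $M=n^{O(1)}$. This changes every path likelihood by a factor within $e^{\pm\varepsilon}$. As in (a), $R=O(\log n)$. Substituting $D=O(\log^dn)$ into (2.2) gives the stated size. ∎

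### S4. Proof of Theorem 3

Let $\eta=\varepsilon/(C_0n^2)$, with $C_0$ a large constant. Choose a nondegenerate compact interval $\mathcal H\subset(0,\infty)$ containing 1 and every $v_t(\theta)/(1-b)$. It is invariant under (2.5). Write $f_t(\theta,h)$ for the density of $y_t$. The functions $v_t$ and $\log f_t$ are holomorphic and uniformly bounded on a fixed neighborhood of the box times $\mathcal H$.

Take a thin open ellipse $\mathcal E\subset\mathbb C$, with foci at the ends of $\mathcal H$, on which $|\partial_h\log f_t|\le K_0$ for all $\theta$ in the box. Put $K=(K_0+1)/(1-b)$. Shrink $\mathcal E$ until its semi-minor axis $\omega$ satisfies
$$K\omega<\pi/2,\qquad (K-1)/\cos(K\omega)\le K-1/2.$$
By convexity, all the maps $h\mapsto v_t(\theta)+bh$ send $\mathcal E$ into the compact subset $(1-b)\mathcal H+b\bar{\mathcal E}$ of $\mathcal E$. This subset lies in a smaller confocal ellipse $\mathcal E'$.

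*Step 1: exact recursions.* Let $L_{t,u}(\theta,h)$ be the likelihood of $y_t,\dots,y_u$ with constant parameter $\theta$ and $h_t=h$. Let $h_{t,u}(\theta,h)$ be the resulting value of $h_{u+1}$. Set $U_{n+1}=1$ and
$$B_t(\theta,h)=\sum_{u=t}^nL_{t,u}(\theta,h)\,U_{u+1}(h_{t,u}(\theta,h)),\qquad U_t(h)=\lambda\int B_t(\theta,h)\,\Pi(d\theta).$$
The likelihood of the data is $(1-p)^{n-1}U_1(1)/\lambda$. Along any parameter path, $\partial h_{t+j}/\partial h_t=b^j$. Hence $\log B_t(\theta,\cdot)$ is $K$-Lipschitz on $\mathcal H$.

Let $H_t(\theta)$ solve (2.5) with the parameter held at $\theta$ from time 1. Put $f_t^\circ(\theta)=f_t(\theta,H_t(\theta))$ and $G_t(\theta)=B_t(\theta,H_t(\theta))$, with $G_t=0$ for $t>n$. Then
$$G_t=\{G_{t+1}+U_{t+1}\circ H_{t+1}\}f_t^\circ . \tag{S.6}$$
Also $|h_{t,t+J-1}-H_{t+J}|\le b^J|\mathcal H|$. For a suitable $J=O(\log n)$, it follows that $U_t(h)$ is within a factor $e^{\pm\eta}$ of
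$$\lambda\int\Big\{\sum_{u=t}^{t+J-1}L_{t,u}\,U_{u+1}(h_{t,u})+L_{t,t+J-1}\,G_{t+J}\Big\}\,d\Pi, \tag{S.7}$$
where terms involving observations beyond $n$ are omitted.

We run (S.6) and (S.7) backward. We replace $U_t$ by $e^{P_t}$, where $P_t$ is a real polynomial and $P_{n+1}=0$, and replace $G_t$ by a positive mixture $\tilde G_t$.

*Step 2: the polynomials $P_t$.* Let $S_t(h)$ be (S.7) with these replacements. Let $P_t$ be the Chebyshev interpolant of $\log S_t$ on $\mathcal H$, of degree $O(\log n)$. We claim that $|P_t-\log S_t|\le\eta$ on $\mathcal H$ and $|P_t'|\le K$ on $\mathcal E'$.

Suppose the derivative bound holds at later times. On $\mathcal E$, a term of the sum that contains $l\ge1$ observations has logarithmic derivative of modulus at most
$$K_0(1+b+\dots+b^{l-1})+b^lK\le K-1 .$$
The term containing $\tilde G_{t+J}$ obeys the same bound. All terms are positive for real $h\in\mathcal E$, so their arguments have modulus at most $K\omega$. Thus $S_t$ has no zero in $\mathcal E$, and
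$$|S_t'/S_t|\le(K-1)/\cos(K\omega)\le K-1/2 .$$
Consequently, $\log S_t-\log S_t(1)$ is holomorphic and uniformly bounded on $\mathcal E$. Its Chebyshev interpolants and their derivatives converge geometrically on $\mathcal E'$, uniformly in $t$. This proves the claim.

*Step 3: the mixtures $\tilde G_t$.* The $H_t$ are holomorphic and uniformly bounded on a fixed neighborhood of the box. On a smaller fixed neighborhood, so are $\log f_t^\circ$ and $P_t\circ H_t-P_t(1)$. Approximate these last two functions within $\eta$ by polynomials of degree $O(\log n)$, as in S3(d), and call the second approximation $\psi_t$.

Run Algorithm 1 backward on the approximations to $f_t^\circ$, with $\delta=\eta$. The component born at time $t$ now carries the factor $\exp\{P_{t+1}(1)+\psi_{t+1}\}$ in place of a constant weight. Lemma 1 is applied to the negative logarithms of the normalized components. Since the $\psi_t$ are uniformly bounded, each normalized component is within a constant factor of the corresponding segment posterior.

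Put $Z_t=\int G_t\,d\Pi$ and $\lambda'=\lambda e^{-K|\mathcal H|}$. The Lipschitz bound and (S.6) give
$$\min_{\mathcal H}U_t\ge\lambda'Z_t,\qquad Z_t\ge\lambda'Z_{u+1}\int\prod_{i=t}^uf_i^\circ\,d\Pi\quad(t\le u<n).$$
The second inequality replaces (1.2) in the proof of (S.4). The polynomial approximations alter segment likelihoods by factors of at most $e^{n\eta}\le2$. Both estimates in that proof therefore hold if we use $\lambda'$ for $\lambda$ and increase $R=O(\log n)$ by a constant. As long as the computed integrals are within a factor of two of the $Z_t$, each discard or reduction changes the mixture by at most $\eta\lambda'Z_t\le\eta\min U_t$.

This is a relative change of $O(\eta)$ in the next bracket of (S.6). All terms of (S.6) and (S.7) are nonnegative, so these recursions do not amplify existing relative errors. By backward induction, every $\tilde G_t$ and $e^{P_t}$ has logarithmic error $O(n\eta)$, which also maintains the factor of two. This proves the likelihood claim. The cost follows from S3(d), since each $P_t$ needs only $O(\log n)$ integrals of the form (S.7).

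*Step 4: sampling.* Given the path before a segment that starts at $t$ with volatility $h$, the segment's endpoint and parameter have posterior law
$$\lambda L_{t,u}(\theta,h)\,U_{u+1}(h_{t,u}(\theta,h))\,\Pi(d\theta)/U_t(h).$$
We evaluate this density with logarithmic error at most $\kappa=O(n\eta)$, in $(\log n)^{O(1)}$ operations, as follows. Use $e^P$ for $U$. Keep the first $J$ likelihood factors, and obtain the rest from partial sums of the polynomial approximations to $\log f_i^\circ$. For a segment longer than $J$, approximate $h_{t,u}$ from the last $J$ steps of (2.5).

Multiply the result by $e^{-\kappa}$ to obtain a subprobability. Scan $u=t,t+1,\dots$ as in Algorithm 2, draw $\theta$, and update $h$ exactly. If a scan fails, return an arbitrary path. This uses at most $n$ integrals and $n$ draws. Each path is produced with density at least $e^{-2n\kappa}$ times its posterior density. The total variation error is therefore $O(n^2\eta)$, which is at most $\varepsilon$ for large $C_0$. ∎

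### S5. Proof of Theorem 4

(i) The problem reduces to approximation by exponential sums; compare Braess and Hackbusch (2005). Segment lengths $\ell_j$ that sum to $u$ satisfy $\prod(1+\ell_j)\ge1+u$. Since $\lambda\le2/n$, (S.5) gives
$$1\le Z_u\sqrt{1+u}/\lambda\le(1+\lambda)^n\le e^2\qquad(1\le u\le n).$$
With $z=e^{-\theta^2/2}$, it follows that $F_n/z$ is proportional to
$$\Phi(z)=\sum_{l=1}^nc_lz^{l-1},\qquad c_l=\sqrt n\,Z_{n-l}/\lambda.$$
Here $1\le c_l\le n^{O(1)}$ for all $l$, and $c_l\le C$ for $l\le n/2$.

Put $\sigma=2\pi^2/\log(1/\varepsilon)$ and $k=\lfloor\log n/(2\sigma)\rfloor$. For $1\le i\le k$, let
$$u_i=e^{-i\sigma}/10,\qquad z_i=\frac{1-u_i}{1+u_i},\qquad s_i=\sqrt{1-z_i^2}.$$
Then $z_iz_j\in[e^{-1/2},1]$, which corresponds to $|\theta|\le1$, and $z_i^n\le e^{-\sqrt n/5}$. Define the $k\times k$ matrices
$$X_{ij}=s_is_j\Phi(z_iz_j),\qquad T_{ij}=\frac{s_is_j}{1-z_iz_j}=\operatorname{sech}\frac{(i-j)\sigma}2 .$$
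The entries of $X$ are uniformly bounded. Since $c_l\ge1$, we have $X\succeq T-E$, where $E_{ij}=T_{ij}(z_iz_j)^n\le e^{-\sqrt n/5}$.

By Poisson summation, the Toeplitz symbol of $T$ at $|x|\le\pi$ is, for large $n$,
$$\frac{2\pi}\sigma\sum_{l\in\mathbb Z}\operatorname{sech}\frac{\pi(x+2\pi l)}\sigma\ge e^{-\pi^2/\sigma}=\sqrt\varepsilon .$$
Hence the least eigenvalue of $X$ is at least $\sqrt\varepsilon-ke^{-\sqrt n/5}$.

A mixture of $N$ components gives, by the same construction, a matrix of rank at most $N$. If it has the stated accuracy, this matrix differs from $X$ by $O(k\varepsilon)=o(\sqrt\varepsilon)$ in operator norm. It is then nonsingular, so $N\ge k$.

(ii) Let $y_t=0$ for $t\le n/2$ and $y_t=\Delta>0$ afterward, where $e^{-n\Delta^2/8}=n^{-5/2}\log^{-2}n$. Thus $n\Delta^2\asymp\log n$. Give a segmentation with $l$ changes the weight $\lambda^l\prod m$. By (S.5), the weights at time $n$ are as follows.

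* No change has weight $m_{1,n}\asymp n^{-3}\log^{-2}n$.
* Two or more changes have total weight at most $\sum_{l\ge2}(n\lambda)^l\le2n^{-4}$.
* One split at distance $j\le n/4$ from the midpoint has weight of order $n^{-4}e^{-Q/2}$, where $j\Delta^2/2\le Q\le j\Delta^2$.
* One split at distance $j>n/4$ has $Q\ge n\Delta^2/6$, and weight $o(n^{-5})$.

Single splits with $j\le n/10$ have total weight of order $n^{-3}/\log n$, and dominate everything else. Their last segment has mean at least $5\Delta/6$ and posterior standard deviation $o(\Delta)$. The exact filter thus gives $\{\theta>2\Delta/3\}$ probability tending to one. The no-change posterior $g_{1,n}$ gives it probability tending to zero.

Renormalization only rescales all weights, so we may ignore it. Deletion can then only lower weights. At time $t$, each candidate $s>1$ has weight at most $\lambda(1+t)^{-1/2}+2n^{-4}$. Candidate $s=1$ has weight $(1+t)^{-1/2}$ for $t\le n/2$, and at least $m_{1,n}$ afterward. It is always the heaviest, and so is never deleted. At time $n$, each other candidate has weight $O(n^{-4})$, and $o(n/\log^2n)$ of them have total weight $o(m_{1,n})$. The deletion filter is therefore asymptotically $g_{1,n}$.

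Finally, $m_{1,t}/m_{1,t-1}$ is bounded below on these data. A particle with no change so far thus proposes one with probability $O(\lambda)$. With $B=o(n^2)$ particles, the probability that any change is ever proposed is $O(nB\lambda)\to0$. If none is proposed, the SMC filter equals $g_{1,n}$. ∎
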